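\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Aff}{Aff}
\DeclareMathOperator{\Law}{Law}

\title{Size of chaos and minimax drift estimation for discretely observed diffusions with a rank threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
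We consider $M$ interacting diffusions whose drift jumps at a fixed quantile of the population. Of these, $N$ are observed with step $\Delta_n$ on a fixed time interval. In continuous time the Fisher information of the McKean--Vlasov limit is infinite, while that of the particle system is finite. We determine when the observed particles can be treated as independent McKean--Vlasov copies: the total variation distance tends to $0$ if $N\ll \sqrt M+M\sqrt{\Delta_n}$, and to $1$ if $N\gg \sqrt M+M\sqrt{\Delta_n}$. We then show that the minimax rate for a drift parameter is
$N^{-1}+\Delta_n^{1/4}N^{-1/2}+M^{-1/2}$, and that it is attained without knowledge of $M$. In particular, a vanishing fraction of the particles yields the same rate as the whole system. The main tool is an entropy bound for $M$-dimensional transition laws which is quadratic in the displacement of the threshold, where Girsanov's theorem gives a linear bound.
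\end{abstract}

\section{Introduction}

A McKean--Vlasov equation describes one member of a large interacting population, and independent copies of its solution are a common statistical model for a sample from that population. We examine this model when the interaction acts through ranks. Fix $\alpha\in(0,1)$ and consider the drift
\begin{equation}\label{drift}
b_\theta(x,\mu)=\beta_\theta\big(x,\mu((-\infty,x])\big),\qquad
\beta_\theta(x,u)=f_\theta(x,u)+\kappa_\theta\one_{\{u\le\alpha\}} .
\end{equation}
The functions $f$ and $\kappa$ are smooth, and $\theta$ belongs to a compact convex set $\Theta\subset\R^d$ with nonempty interior. The population consists of $M$ real-valued particles
\begin{equation}\label{system}
dX^i_t=b_\theta(X^i_t,\mu^M_t)\,dt+dW^i_t,\qquad \mu^M_t=\frac1M\sum_{j=1}^M\delta_{X^j_t},\qquad t\in[0,T],
\end{equation}
with independent Brownian motions $W^i$ and independent initial values of law $\mu_0$. Thus the lowest fraction $\alpha$ of the population receives the additional drift $\kappa_\theta$. The mean-field limit is
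\begin{equation}\label{mv}
d\bar X^\theta_t=b_\theta(\bar X^\theta_t,\mu^\theta_t)\,dt+dW_t,\qquad \mu^\theta_t=\Law(\bar X^\theta_t),\qquad \mu_0^\theta=\mu_0 .
\end{equation}
For $N\le M$ we observe
\[
(X^i_{t_k})^{i=1,\dots,N}_{k=0,\dots,n},\qquad t_k=k\Delta_n,\quad \Delta_n=T/n,
\]
and we write $\P^{N,M}_\theta$ for the law of these data. The value $M=\infty$ stands for $N$ independent copies of \eqref{mv}.

Our starting point is the work of Heidari and Podolskij \cite{HP}, who prove local asymptotic normality (LAN) for independent copies with smooth coefficients. Their rate for the drift is $\sqrt N$. For a unit diffusion coefficient, their Fisher information is the squared $L^2(\mu_t^\theta(dx)dt)$-norm of
\[
z^\theta_t(x)=\partial_\theta b_\theta(x,\mu^\theta_t)+\int\partial_\mu b_\theta(x,y,\mu^\theta_t)\,\partial_\theta\mu^\theta_t(dy).
\]
They point out that the second term is absent for a fully observed particle system \cite{AHPP,DH}. Under their assumptions this changes a constant. For the drift \eqref{drift}, however, the first term is bounded and the second contains a Dirac mass $\kappa_\theta\,\partial_\theta q^\theta_t\,\delta_{q^\theta_t}$ at the $\alpha$-quantile $q^\theta_t$ of $\mu^\theta_t$. This suggests that independent copies allow a rate faster than $\sqrt N$, although $b_\theta$ is smooth in $\theta$. We ask whether this gain can be realised in a finite population, and how large the population has to be.

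The answer depends on the critical sample size
\begin{equation}\label{Nstar}
N_*=\sqrt M+M\sqrt{\Delta_n}.
\end{equation}
If $N\ll N_*$, the data cannot be distinguished from independent copies, and the gain is fully realised. If $N\gg N_*$, the two laws are asymptotically singular. For all $N\le M\le\infty$ the minimax risk is of order
\[
\frac1N+\frac{\Delta_n^{1/4}}{\sqrt N}+\frac1{\sqrt M}.
\]
Hence $N_*$ particles already give the accuracy $M^{-1/2}$ of the whole system. When $n\ge M$, about $\sqrt M$ particles suffice.

Several lines of research are related to these results. The LAN property for continuously observed particle systems is due to Della Maestra and Hoffmann \cite{DH}; recent work treats several species \cite{NPK} and singular repulsion \cite{AMS}. Estimators based on few particles and the mean-field approximation are studied in \cite{PZ,SKP}, for regular coefficients and long horizons. Rank-based models arise in portfolio theory \cite{BFK} and in particle methods for conservation laws. Their empirical distribution functions converge at rate $M^{-1/2}$ when the drift is regular in the rank \cite{BT,BJ,KS}. The number of particles that are jointly close to independent is known as the size of chaos. For large classes of pairwise interactions, including discontinuous ones, any $N=o(M)$ is admissible \cite{BZ,JW}, and Lacker \cite{La} obtained the optimal entropy bound $O(N^2/M^2)$ on path space. For \eqref{system} we find that the entropy on path space is of exact order $N/\sqrt M$, and that the size of chaos moves from $M$ to $\sqrt M$ as the grid is refined.

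For $M=\infty$ the statistical problem is to locate a deterministic discontinuity of a drift. The rate $N$ is then of the classical change-point type \cite{IH,Ku,HK}, and the fourth root of the step is familiar from skew and threshold diffusions \cite{LMT,MP}. We prove what we need about this case. Our main contribution concerns finite $M$, where the threshold is random and is generated by the particles themselves.

The principal difficulty is the upper bound on the entropy. The empirical quantile lies at distance about $M^{-1/2}$ from $q^\theta_t$, and between the two the drifts in \eqref{system} and \eqref{mv} differ by $\kappa_\theta$. Girsanov's theorem therefore gives $N/\sqrt M$, whatever the grid. To exploit the grid we interpolate between the two transition laws in such a way that the difference of the drifts acts with a delay. During the delay, the noise conceals which particles were in the narrow strip. We quantify this effect by a one-dimensional Sobolev inequality for the law of one particle given all the others.

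Section \ref{sec2} contains the notation and the assumptions. Section \ref{sec3} states the entropy bound and the main theorems. All proofs are in Section \ref{sec4}.

\section{Notation and assumptions}\label{sec2}

\subsection{Notation}

The constants $c,C>0$ may change at each occurrence and do not depend on $n$, $N$, $M$ or $\theta$. We write $\asymp$ for two-sided bounds with such constants, and we abbreviate $\Delta=\Delta_n$. The length of an interval $S$ is $|S|$. The density of $\mathcal N(0,t)$ is $\phi_t$, and we put $\phi=\phi_1$ and $\psi_t=\phi_{3t/2}$.

The distribution functions of $\mu^M_t$ and $\mu^\theta_t$ are $F^M_t$ and $F^\theta_t$. The density of $\mu^\theta_t$ is $\rho^\theta_t$, and $\bar b_\theta(t,x)=\beta_\theta(x,F^\theta_t(x))$. The index $\theta$ is often omitted. We set
\[
\omega(x)=\frac{x^2}{x+\sqrt\Delta}\asymp\min\Big(x,\frac{x^2}{\sqrt\Delta}\Big),\qquad x\ge0 .
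\]
This function is convex and increasing, and
\begin{equation}\label{omega}
a\,\omega(x)\le\omega(ax)\le a^2\omega(x)\quad\text{for } a\ge1,\qquad \omega(M^{-1/2})=1/N_* .
\end{equation}
We define $\eps_N$ by $N\omega(\eps_N)=1$, so that $\eps_N\asymp N^{-1}+\Delta^{1/4}N^{-1/2}$.

\subsection{Model assumptions}

\begin{assumption}\label{A1}
The law $\mu_0$ has a positive, bounded and Lipschitz density $\rho_0$.
\end{assumption}

\begin{assumption}\label{A2}
The function $f$ belongs to $C^3_b(\Theta\times\R\times[0,1])$. The function $\kappa$ belongs to $C^1(\Theta)$ and does not vanish.
\end{assumption}

Since the drift is bounded, \eqref{system} has a unique weak solution. Its law is exchangeable and equivalent to that of independent Brownian motions, so at any given time the particles are almost surely distinct.

\begin{proposition}\label{basic}
Under Assumptions \ref{A1} and \ref{A2}, equation \eqref{mv} has a unique weak solution, and the following hold.
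\begin{enumerate}[label=(\roman*)]
\item $\sup_{t,x}\|F^M_t(x)-F^\theta_t(x)\|_{L^\tau}\le C_\tau M^{-1/2}$ for every $\tau\ge2$.
\item The density $\rho^\theta_t(x)$ is positive, bounded, jointly continuous, and uniformly $1/2$-H\"older in $x$. The quantile $q^\theta_t$ is bounded, and $|q^\theta_t-q^\theta_s|\le C|t-s|^{3/4}$.
\item $F^\theta_t(x)$ and $q^\theta_t$ are uniformly Lipschitz in $\theta$. For each $\theta$ there is a continuous function $t\mapsto\dot q^\theta_t\in\R^d$ such that
\[
\eps_j^{-1}\big(q^{\theta'_j}_t-q^{\theta_j}_t\big)\to h^\top\dot q^\theta_t\quad\text{uniformly in }t
\]
whenever $\theta_j\to\theta$, $\eps_j\to0$ and $\eps_j^{-1}(\theta'_j-\theta_j)\to h$.
\end{enumerate}
\end{proposition}

The last assumption is needed only for estimation.

\begin{assumption}\label{A3}
The map $\theta\mapsto(\mu^\theta_t)_{t\le T}$ is injective. For each $\theta$, the $d$ components of $t\mapsto\dot q^\theta_t$ are linearly independent.
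\end{assumption}

For $d=1$ we show in Section \ref{prelim} that, uniformly in $\theta$,
\begin{equation}\label{smallt}
\dot q^\theta_t=t\,\partial_\theta\big(f_\theta(q_0,\alpha)+\kappa_\theta/2\big)+o(t),\qquad t\to0 .
\end{equation}
If the derivative on the right never vanishes, then $\theta\mapsto q^\theta_t$ is strictly monotone for small $t>0$, and Assumption \ref{A3} holds. Examples are $\beta_\theta=\theta+\one_{\{u\le\alpha\}}$, and $\beta_\theta=\theta\one_{\{u\le\alpha\}}$ with $0\notin\Theta$.

\subsection{Basic facts on relative entropy}

Let $H(P|Q)$ be the relative entropy, $\|P-Q\|_{\TV}=\sup_E|P(E)-Q(E)|$, and $\Aff(P,Q)=\int\sqrt{dP\,dQ}$. We use the chain rule for $H$, the inequalities $2\|P-Q\|^2_{\TV}\le H(P|Q)\le\int(dP/dQ-1)^2dQ$, and the variational formula
\begin{equation}\label{DV}
H(P|Q)=\sup_\Phi\Big\{\int\Phi\,dP-\log\int e^\Phi dQ\Big\}.
\end{equation}
The supremum is over bounded measurable functions; on $\R^M$ the class $C_b^\infty$ suffices. In particular, $H$ is lower semicontinuous and decreases under measurable maps, and
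\begin{equation}\label{event}
H(P|Q)\ge P(E)\log(1/Q(E))-\log2\quad\text{for every event }E.
\end{equation}
Let $H_N$ be the entropy of $N$ coordinates of an exchangeable law on $M$ coordinates, relative to $Q^{\otimes N}$. Superadditivity gives
\begin{equation}\label{subadd}
NH_1\le H_N\le \frac{2N}{M}H_M .
\end{equation}
Finally, consider two It\^o processes with unit diffusion, the same initial law, and bounded drifts adapted to the path. By Girsanov's theorem their relative entropy on path space is $\frac12\E\int|u_t|^2dt$, where $u$ is the difference of the drifts and $\E$ refers to the first law.

\section{Main results}\label{sec3}

We begin with the bound for one time step. Let $X$ solve $dX_s=\mathbf b(s,X_s)ds+dW_s$ in $\R^M$ on $[0,\Delta]$, with $X_0=x$. Let $p$ be the transition density of a scalar diffusion with drift $\bar b(s,\cdot)$ and unit diffusion coefficient. The drifts are measurable, with $|\mathbf b_i|,|\bar b|\le B$. Given a continuous curve $(q_s)$, put
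\begin{gather*}
u_i=\mathbf b_i(s,X_s)-\bar b(s,X^i_s),\qquad \ell_s=\sqrt{s\wedge(\Delta-s)},\\
I_s=[q_s-\ell_s,q_s+\ell_s],\qquad R_i=\exp\big(C_0(1+|x_i-q_s|/\sqrt s)\big).
\end{gather*}

\begin{proposition}\label{onestep}
There are constants $C_0$ and $C$, depending only on $B$ and $T$, with the following property. For each $i$, let $S_i\subset I_s$ be an interval which depends measurably on $s$ and $X^{-i}_s=(X^j_s)_{j\ne i}$. Assume that $S_i$ is empty for $s$ near $0$ and near $\Delta$, and that $|S_i|R_i\le\delta$ for a constant $\delta$. Then
\begin{align*}
&H\Big(\Law(X_\Delta)\,\Big|\,\bigotimes_{i=1}^Mp(0,\Delta,x_i,\cdot)\Big)\\
&\qquad\le C\sum_{i=1}^M\int_0^\Delta\E\Big[u_i^2\one_{\{X^i_s\notin S_i\}}+\delta^2u_i^2+\ell_s^{-2}|S_i|^2R_i^2\one_{\{X^i_s\in I_s\}}\Big]ds .
\end{align*}
\end{proposition}

If the particles have bounded densities, a strip of small width $|S|$ contributes about $\sqrt\Delta\,|S|^2$ per particle to the last term. Its contribution on path space is about $\Delta|S|$.

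In the next theorem we allow $n=\infty$ and $\Delta_n=0$, meaning that whole trajectories are observed.

\begin{theorem}\label{chaos}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\theta\in\Theta$, $1\le N\le M<\infty$ and $1\le n\le\infty$.
\begin{enumerate}[label=(\roman*)]
\item We have
\[
H\big(\P^{N,M}_\theta\big|\P^{N,\infty}_\theta\big)\le C\frac N{N_*},\qquad
\big\|\P^{N,M}_\theta-\P^{N,\infty}_\theta\big\|_{\TV}\le C\Big(\frac N{N_*}\Big)^{1/2}.
\]
\item Conversely,
\[
H\big(\P^{N,M}_\theta\big|\P^{N,\infty}_\theta\big)\ge c\frac N{N_*}-C,\qquad
\big\|\P^{N,M}_\theta-\P^{N,\infty}_\theta\big\|_{\TV}\ge1-C\Big(\frac{N_*}N\Big)^{1/5}.
\]
\item If $n=\infty$ and $M$ is large enough, then $H(\P^{N,M}_\theta|\P^{N,\infty}_\theta)\asymp N/\sqrt M$ for all $N\le M$.
\end{enumerate}
\end{theorem}

For $N=M$ we obtain $1+H\asymp\sqrt{n\wedge M}$. Thus finitely many snapshots of the whole system have bounded entropy relative to independent copies. As soon as $\Delta_n\to0$, however slowly, the two laws become singular as $M\to\infty$.

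We turn to estimation. Let $L(\theta)$ be the density of $\P^{N,\infty}_\theta$ evaluated at the data, and define
\[
\widetilde\theta=\frac{\int_\Theta\theta L(\theta)\,d\theta}{\int_\Theta L(\theta)\,d\theta}.
\]
This estimator treats the observed particles as independent and does not use $M$.

\begin{theorem}\label{minimax}
Let Assumptions \ref{A1}--\ref{A3} hold. There is $n_0$ such that, for $n_0\le n<\infty$, $N\in\mathbb N$ and $N\le M\le\infty$,
\[
\inf_{\widehat\theta}\sup_{\theta\in\Theta}\E^{N,M}_\theta|\widehat\theta-\theta|
\;\asymp\;\sup_{\theta\in\Theta}\E^{N,M}_\theta|\widetilde\theta-\theta|
\;\asymp\;\frac1N+\frac{\Delta_n^{1/4}}{\sqrt N}+\frac1{\sqrt M}.
\]
The infimum is over all estimators, including those that use $M$.
\end{theorem}

Note that $\widetilde\theta$ remains rate optimal for $N\gg N_*$, where the model from which it is computed is asymptotically singular to the true one.

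Below the critical size we can also identify the limit experiment. Define
\[
e_z(x,y)=\sgn(y-z)\,\phi(|x-z|+|y-z|),\qquad
\Psi(a)=\iint\Big(\int_0^ae_z(x,y)\,dz\Big)^2\frac{dx\,dy}{\phi(y-x)} .
\]
The ratio $e_0(x,y)/\phi(y-x)$ is the score of skew Brownian motion at zero skewness \cite{LMT}. Put $\Psi_\lambda(a)=\lambda(1+\lambda)\Psi(a/\lambda)$ for $0<\lambda<\infty$, and
\[
\Psi_0(a)=|a|,\qquad\Psi_\infty(a)=c_*a^2,\qquad c_*=\sqrt{\frac2\pi}\Big(1+\frac{\log(1+\sqrt2)}{\sqrt2}\Big).
\]
For $\gamma\in C([0,T])$ let
\[
V(\gamma)=\kappa_\theta^2\int_0^T\rho^\theta_t(q^\theta_t)\,\Psi_\lambda(\gamma_t)\,dt .
\]

\begin{theorem}\label{limit}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\theta$ be an interior point of $\Theta$. Suppose that $N,n\to\infty$, $N/N_*\to0$ and $N\sqrt{\Delta_n}\to\lambda(1+\lambda)$ with $\lambda\in[0,\infty]$; the value $M=\infty$ is allowed. Then, under $\P^{N,M}_\theta$ and in finite-dimensional distributions,
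\[
\log\frac{d\P^{N,M}_{\theta+\eps_Nh}}{d\P^{N,M}_\theta}\longrightarrow Z(h)-\frac12V(h^\top\dot q^\theta),\qquad h\in\R^d .
\]
Here $Z$ is a centred Gaussian field with $Z(0)=0$ and $\E(Z(h)-Z(h'))^2=V((h-h')^\top\dot q^\theta)$.
\end{theorem}

If $N\sqrt{\Delta_n}\to\infty$, this is the LAN property with rate $\sqrt N\Delta_n^{-1/4}$ and information
\[
c_*\kappa_\theta^2\int_0^T\rho^\theta_t(q^\theta_t)\,\dot q^\theta_t(\dot q^\theta_t)^\top dt .
\]
To leading order, all information comes from the motion of the quantile, that is, from the term of $z^\theta_t$ which is absent for the full system.

\begin{remark}
We treat scalar particles with a known unit diffusion coefficient. When $N$ is at least of order $N_*$, we determine the rate but not the limit experiment. For finite $n$ and $N\ll N_*$, we do not claim that the entropy bound in Theorem \ref{chaos}(i) has the exact order.
\end{remark}

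\section{Proofs}\label{sec4}

\subsection{Preliminary results}\label{prelim}

The following kernel estimates are classical, see \cite{Po,QZ}. We recall the argument to fix their form.

\begin{lemma}\label{kernel}
Let $p$ be the transition density of $dY_t=b(t,Y_t)dt+dW_t$ in $\R$, where $|b|\le B$. With $r=t-s\le T$, $w=y-x$ and $C=C(B,T)$,
\begin{gather}
\big|\log\big(p(s,t,x,y)/\phi_r(w)\big)\big|\le B|w|+C\sqrt r,\label{k1}\\
|p-\phi_r(w)|\le C\sqrt r\,\psi_r(w),\qquad|\partial_xp-\partial_x\phi_r(y-x)|\le C\psi_r(w).\label{k2}
\end{gather}
In particular, $p\le C\psi_r(w)$ and $|\partial_xp|\le Cr^{-1/2}\psi_r(w)$. If $p'$ corresponds to another bounded drift $b'$, then
\begin{equation}\label{duhamel}
(p'-p)(s,t,x,y)=\int_s^t\!\!\int p'(s,\sigma,x,z)\,(b'-b)(\sigma,z)\,\partial_zp(\sigma,t,z,y)\,dz\,d\sigma .
\end{equation}
\end{lemma}

\begin{proof}
We have the parametrix expansion $p=\sum_jp_j$, where $p_0=\phi_r(w)$ and
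\[
p_{j+1}(s,t,x,y)=\int_s^t\!\!\int\phi_{\sigma-s}(z-x)\,b(\sigma,z)\,\partial_zp_j(\sigma,t,z,y)\,dz\,d\sigma .
\]
Since $\phi_r+\sqrt r|\phi_r'|\le C\psi_r$, induction gives $|p_j|+\sqrt r|\partial_xp_j|\le C^{j+1}r^{j/2}\psi_r(w)/\Gamma(\frac{j+1}2)$. This proves \eqref{k2}, and \eqref{duhamel} follows by telescoping the two series.

By Girsanov's theorem, $p/\phi_r(w)$ is the mean of $\exp(\int b\,dY-\frac12\int b^2d\sigma)$ under the Brownian bridge $dY_\sigma=d\widetilde W_\sigma+\frac{y-Y_\sigma}{t-\sigma}d\sigma$ from $x$ to $y$. The drift of the bridge has total variation at most $|w|+\sqrt r\,\Lambda$. Here $\Lambda=\int_0^1|Y^0_\sigma|(1-\sigma)^{-1}d\sigma$ for a standard bridge $Y^0$, and $\Lambda$ has all exponential moments. Jensen's inequality now gives the lower bound in \eqref{k1}, and the Cauchy--Schwarz inequality gives the upper bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{basic}]
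We use the mild form of the conservation law, as in \cite{BJ}. Let $G(x,u)=\int_0^u\beta(x,u')du'$, extended as a constant in $u$ on either side of $[0,1]$, and let $G_x=\partial_xG$. Both functions are bounded, and Lipschitz in $(\theta,u)$. By Picard iteration and Gronwall's lemma with kernel $(t-s)^{-1/2}$, the equation
\begin{equation}\label{mild}
F_t=\phi_t*F_0+\int_0^t\big(\phi_{t-s}*G_x(\cdot,F_s)-\phi'_{t-s}*G(\cdot,F_s)\big)ds
\end{equation}
has a unique bounded solution. It is continuous, and uniformly Lipschitz in $\theta$.

(i) It\^o's formula gives
\[
\one_{\{X^i_t\le x\}}=\int_{-\infty}^{x-X^i_0}\phi_t(y)dy-\int_0^t\phi_{t-s}(x-X^i_s)\big(\beta(X^i_s,F^M_s(X^i_s))ds+dW^i_s\big).
\]
The $ds$-integral is bounded by a constant, and hence so is the stochastic integral. The stochastic integrals are orthogonal for different $i$. By the Burkholder--Davis--Gundy inequalities their average is $O(M^{-1/2})$ in $L^\tau$. The average of the first terms is $\phi_t*F_0(x)+O(M^{-1/2})$ in $L^\tau$.

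Put $G^M(y,j/M)=M^{-1}\sum_{l\le j}\beta(y,l/M)$. Then $|G^M-G|+|G^M_x-G_x|\le C/M$, and for distinct particles
\[
\beta(y,F^M_s(y))\,\mu^M_s(dy)=d_y\big[G^M(y,F^M_s(y))\big]-G^M_x(y,F^M_s(y))\,dy .
\]
After an integration by parts, $F^M$ satisfies \eqref{mild} up to an error of order $M^{-1/2}$ in $L^\tau$, uniformly in $(t,x)$. Minkowski's inequality and Gronwall's lemma yield (i) for the solution $F$ of \eqref{mild}.

Removing the drift of the first particle by Girsanov's theorem gives $\P(X^1_t\in E)^2\le C\int_E\phi_t*\rho_0$. Hence $F_t=\lim_M\E F^M_t$ is an absolutely continuous distribution function. By \eqref{mild} its density solves
\begin{equation}\label{FP}
\rho_t=\phi_t*\rho_0-\int_0^t\phi'_{t-s}*\big(\bar b(s,\cdot)\rho_s\big)ds .
\end{equation}
This linear equation has only one solution bounded in $L^1$, namely the marginal densities of the diffusion with drift $\bar b$. That diffusion therefore solves \eqref{mv}. Conversely, the distribution functions of any solution of \eqref{mv} satisfy \eqref{mild}, which gives uniqueness.

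(ii) Boundedness and positivity of $\rho$ follow from \eqref{k1}. H\"older continuity follows from \eqref{FP} and $\|\phi_r'(\cdot+a)-\phi_r'\|_{L^1}\le C|a|^{1/2}r^{-3/4}$. Together with the continuity of $F$, it implies joint continuity of $\rho$. The quantiles are bounded because the drift is bounded, and $\rho$ is bounded below on compact sets. Finally,
\[
F_t-F_s=(\phi_{t-s}*F_s-F_s)-\int_s^t\phi_{t-\sigma}*\big(\bar b(\sigma,\cdot)\rho_\sigma\big)d\sigma=O(|t-s|^{3/4}),
\]
and the same bound follows for $q$.

(iii) The Lipschitz property passes from $F$ to $q$ in the same way. Let $\dot F$ be the bounded continuous solution of
\begin{equation}\label{lin}
\begin{split}
\dot F_t=\int_0^t\Big(&\phi_{t-s}*\big[\partial_xf(\cdot,F_s)\dot F_s+\nabla_\theta G_x(\cdot,F_s)\big]\\
&-\phi'_{t-s}*\big[\bar b(s,\cdot)\dot F_s+\nabla_\theta G(\cdot,F_s)\big]\Big)ds .
\end{split}
\end{equation}
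The uniformly bounded functions $\eps_j^{-1}(F^{\theta'_j}-F^{\theta_j})$ solve the equation for $h^\top\dot F$ with perturbed coefficients. The coefficient $\bar b$ is replaced by $\int_0^1\beta_{\theta_j}(\cdot,(1-a)F^{\theta_j}+aF^{\theta_j'})da$. This is bounded, and converges to $\bar b$ uniformly outside an interval around $q^\theta_s$ of length $a_j\to0$. The other coefficients converge uniformly. The exceptional interval contributes at most $C\int_0^T\min(r^{-1/2},a_jr^{-1})dr\to0$. By Gronwall's lemma the difference quotients converge uniformly to $h^\top\dot F$. The identity $F^{\theta_j'}_t(q_t^{\theta_j'})=F^{\theta_j}_t(q_t^{\theta_j})$ and the mean value theorem give (iii) with $\dot q_t=-\dot F_t(q_t)/\rho_t(q_t)$.
\end{proof}

Equation \eqref{lin} also shows that $\dot F_t=-\int_0^t\phi_{t-s}*(\nabla_\theta\beta(\cdot,F_s)\rho_s)ds+O(t^{3/2})$. Since $|q_t-q_s|\le C(t-s)^{3/4}$, the kernel $\phi_{t-s}(q_t-\cdot)$ gives mass $\frac12+o(1)$ to $(-\infty,q_s]$ as $t\to0$. This proves \eqref{smallt}.

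We next describe the strip in which the two drifts differ. Let $M$ be so large that $m=\lfloor\alpha M\rfloor\ge1$. Fix $t$, and let $q^i_t$ be the $m$-th smallest of the positions $X^j_t$, $j\ne i$. Then $F^M_t(X^i_t)\le\alpha$ if and only if $X^i_t<q^i_t$. Let $J_i$ be the interval between $q_t$ and $q^i_t$; it depends only on $X_t^{-i}$. Almost surely,
\begin{equation}\label{ui}
u_i:=b(X^i_t,\mu^M_t)-\bar b(t,X^i_t)=\kappa\sgn(X^i_t-q_t)\one_{\{X^i_t\in J_i\}}+r_i,
\end{equation}
where $|r_i|\le C|(F^M_t-F_t)(X^i_t)|$. Put
\[
D_t=\frac1M\sum_{i=1}^M\one_{\{X^i_t\in J_i\}},\qquad A_t=\sqrt T\wedge\max_i|J_i| .
\]

\begin{lemma}\label{strip}
Uniformly in $t$,
\[
\|D_t\|_{L^\tau}+\|A_t\|_{L^\tau}\le C_\tau M^{-1/2},\qquad\E r_i^2\le C/M,\qquad\E u_i^2\le CM^{-1/2}.
\]
Moreover, $\|\mu^M_t(I)\|_{L^\tau}\le C_\tau|I|$ for every interval with $|I|\ge M^{-1/2}$, and
\begin{equation}\label{far}
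\P(X^i_t\in J_i,\ |J_i|>a)\le\frac C{Ma},\qquad0<a\le\sqrt T .
\end{equation}
\end{lemma}

\begin{proof}
The $m$ lowest particles and the particles below $q_t$ form nested sets, so $D_t=|F^M_t(q_t)-m/M|$. If $A_t>a$, then $F^M_t(q_t-a)\ge m/M$ or $F^M_t(q_t+a)\le m/M$. Hence $|F^M_t-F_t|\ge ca-1/M$ at one of these two points. Proposition \ref{basic}(i) now gives the bounds for $D_t$, $A_t$ and $\mu^M_t(I)$.

The function $(F^M_t-F_t)^3$ vanishes at $\pm\infty$, and $F^M_t$ has $M$ jumps of size $1/M$. Therefore $|\int(F^M_t-F_t)^2d(F^M_t-F_t)|\le C/M$. By exchangeability,
\[
\E r_i^2\le C\,\E\int(F^M_t-F_t)^2dF^M_t\le C\int\E(F^M_t-F_t)^2dF_t+\frac CM\le\frac CM .
\]
Exchangeability also gives $\P(X^i_t\in J_i)=\E D_t$, which bounds $\E u_i^2$. In the same way, the left side of \eqref{far} is at most $\E[A_tD_t]/a$.
\end{proof}

\subsection{Proof of Proposition \ref{onestep}}

We may assume that both drifts are in $C_b^\infty$. Indeed, mollified drifts satisfy the same bound $B$ and converge almost everywhere. By Girsanov's theorem the corresponding laws converge in total variation. The integrands on the right side of the claim are bounded, because $S_i$ is empty near the endpoints. Hence the right side converges, and the left side is lower semicontinuous.

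\medskip\noindent\textit{Step 1: the delayed interpolation.}
Let $\bar P_{s,t}$ and $\bar{\mathcal L}_s$ be the transition operators and the generator of $M$ independent diffusions with drift $\bar b$. For $\Phi\in C^\infty_b(\R^M)$ consider the logarithmic transform $\Phi_t=\log\bar P_{t,\Delta}e^\Phi$, familiar from stochastic control (cf.\ \cite{BD}). It satisfies $(\partial_t+\bar{\mathcal L}_t)\Phi_t=-\frac12|\nabla\Phi_t|^2$. Put
\[
\sigma=\frac{s+\Delta}2,\qquad r=\sigma-s,\qquad\Xi_s=\bar P_{s,\sigma}\Phi_\sigma .
\]
Then $\Xi_\Delta=\Phi$ and $(\partial_s+\bar{\mathcal L}_s)\Xi_s=-\frac14\bar P_{s,\sigma}|\nabla\Phi_\sigma|^2$. Also, $\Xi_0\le\Phi_0$ by Jensen's inequality. For each $s$, let $Y$ have conditional law $\bar P_{s,\sigma}(X_s,\cdot)$ given $X_s$. It\^o's formula gives
\begin{equation}\label{ito}
\E\Phi(X_\Delta)-\Phi_0(x)\le\sum_i\int_0^\Delta\E\Big[u_i\,\partial_i\Xi_s(X_s)-\frac14\big(\partial_i\Phi_\sigma(Y)\big)^2\Big]ds .
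\end{equation}

Write $p(z,y)=p(s,\sigma,z,y)$ and
\[
\mathcal K(z,y)=\int_y^\infty\partial_zp(z,y')\,dy'=-\int_{-\infty}^y\partial_zp(z,y')\,dy' .
\]
Lemma \ref{kernel} gives $|\mathcal K(z,y)|\le C\psi_r(y-z)$, if we use the first expression for $y\ge z$ and the second for $y<z$. An integration by parts in $y_i$ shows that
\[
u_i\,\partial_i\Xi_s(X_s)=\E\big[\xi_i\,\partial_i\Phi_\sigma(Y)\,\big|\,X_s\big],\qquad\xi_i=u_i\,\frac{\mathcal K}{p}(X^i_s,Y^i).
\]
We insert this into \eqref{ito}, condition on $Y$ and use $ab-b^2/4\le a^2$. The resulting bound does not depend on $\Phi$. By \eqref{DV}, the entropy in the proposition is at most
\begin{equation}\label{delay}
\sum_i\int_0^\Delta\E\big[\E[\xi_i\,|\,Y]^2\big]ds .
\end{equation}

\medskip\noindent\textit{Step 2: conditioning on the other particles.}
Write $\xi_i=\xi_i'+\xi_i''$ with $\xi_i'=\xi_i\one_{\{X^i_s\in S_i\}}$. By \eqref{k1} we have $\int(\mathcal K^2/p)(z,y)\,dy\le C$, and hence
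\[
\E(\xi_i'')^2\le C\,\E\big[u_i^2\one_{\{X^i_s\notin S_i\}}\big].
\]
For $\xi_i'$ we condition additionally on $X^{-i}_s$, which can only increase the second moment of the conditional mean. Given $X_s^{-i}$, the vector $Y^{-i}$ is independent of $(X^i_s,Y^i)$, and the interval $S_i$ is fixed. Let $\pi$ be the conditional density of $X^i_s$ given $X^{-i}_s$, and let $\pi(S)=\int_S\pi$. Then
\begin{equation}\label{ratio}
\E\big[\E[\xi_i'\,|\,Y]^2\big]\le4B^2\,\E\int\frac{\big(\int_{S_i}|\mathcal K(z,y)|\pi(z)dz\big)^2}{\int_{I_s}p(z,y)\pi(z)dz}\,dy\le C\,\E\frac{\pi(S_i)^2}{\pi(I_s)} .
\end{equation}
To check the last inequality, write $y=q_s+\sqrt r\,a$ and note that $\ell_s^2\le2r$. Then
\[
\frac{\sup_{z\in I_s}\mathcal K(z,y)^2}{\inf_{z\in I_s}p(z,y)}\le Cr^{-1/2}\exp\Big(-\frac{2a^2}3+\frac{a^2}2+C|a|\Big),
\]
and the integral of the right side in $y$ is bounded.

\medskip\noindent\textit{Step 3: the conditional density.}
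Let $g_s$ be the density of $\Law(X_s)$ with respect to $\bigotimes_jp(0,s,x_j,\cdot)$. Let $g$ be $g_s$ as a function of the $i$-th coordinate, the others being equal to $X^{-i}_s$. Then $\pi$ is proportional to $p(0,s,x_i,\cdot)g$. Since $\ell_s\le\sqrt s$, \eqref{k1} allows us to choose $C_0$ such that the ratio of any two values of $p(0,s,x_i,\cdot)$ on $I_s$ is at most $R_i$. Moreover,
\[
\Big(\sup_{I_s}g\Big)^2\le\Big(\frac1{2\ell_s}\int_{I_s}g+\int_{I_s}|g'|\Big)^2\le2\int_{I_s}g\cdot\Big(\ell_s^{-2}\int_{I_s}g+\int_{I_s}\frac{(g')^2}g\Big).
\]
It follows that
\[
\frac{\pi(S_i)^2}{\pi(I_s)}\le2|S_i|^2R_i^2\Big(\ell_s^{-2}\pi(I_s)+\int(g'/g)^2\pi\Big).
\]
Taking expectations, we obtain
\begin{equation}\label{sob}
\E\frac{\pi(S_i)^2}{\pi(I_s)}\le2\ell_s^{-2}\E\big[|S_i|^2R_i^2\one_{\{X^i_s\in I_s\}}\big]+2\delta^2\,\E\big(\partial_i\log g_s(X_s)\big)^2 .
\end{equation}

The classical entropy dissipation identity for smooth bounded drifts (see e.g.\ \cite{BRS}) reads
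\[
\frac d{ds}\E\log g_s(X_s)=\E\Big[u^\top\nabla\log g_s-\frac12|\nabla\log g_s|^2\Big]\le\E|u|^2-\frac14\E|\nabla\log g_s|^2 .
\]
The entropy $\E\log g_s(X_s)$ is nonnegative, and it tends to $0$ as $s\to0$ by Girsanov's theorem. Hence
\[
\int_0^\Delta\E|\nabla\log g_s(X_s)|^2ds\le4\sum_i\int_0^\Delta\E u_i^2\,ds .
\]
Combining this with \eqref{delay}--\eqref{sob} proves the proposition. \qed

\subsection{Estimates for independent copies}

\begin{lemma}\label{Psi}
The map $(\lambda,a)\mapsto\Psi_\lambda(a)$ is continuous on $[0,\infty]\times\R$, and $\Psi_\lambda(a)>0$ for $a\ne0$.
\end{lemma}

\begin{proof}
The functions $e_z$ are translates of $e_0$ in $L^2(dx\,dy/\phi(y-x))$. Thus $\langle e_z,e_{z'}\rangle=\mathcal C(z-z')$ with $\mathcal C$ even and continuous, and $\Psi(a)=\int_0^a\!\int_0^a\mathcal C(z-z')dz\,dz'$. Separating the regions $xy<0$ and $xy>0$ gives
\[
\mathcal C(0)=2\iint_{\R_+^2}\phi(x+y)(1+e^{-2xy})\,dx\,dy=\sqrt{\frac2\pi}\Big(1+\int_0^1\frac{du}{1+4u(1-u)}\Big)=c_* .
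\]
With $w=y-x$ we have $\int|e_z|dz\le(|w|+C)\phi(w)$ and $\int e_z\,dz=w\phi(w)$. Hence $\mathcal C$ is integrable and $\int\mathcal C=\int w^2\phi(w)dw=1$. Clearly $\Psi(a)>0$ for $a\ne0$. Therefore $\Psi(a)=\varphi(|a|)a^2/(1+|a|)$, where $\varphi$ is positive and continuous on $[0,\infty]$, $\varphi(0)=c_*$ and $\varphi(\infty)=1$. The lemma follows.
\end{proof}

For the lower bounds in Theorem \ref{chaos} we add a velocity to the parameter. For $\vartheta=(\theta,v)\in\Theta\times[-1,1]$, let $Q_\vartheta$ be the law of $(\bar X^\theta_{t_k}+vt_k)_{0\le k\le n}$. We compare $\vartheta=(\theta,0)$ with $\vartheta'=(\theta',v)$, and primes refer to $\vartheta'$. The corresponding drift is $\bar b'(t,x)=\bar b_{\theta'}(t,x-vt)+v$, with threshold $q'_t=q^{\theta'}_t+vt$. By Proposition \ref{basic},
\begin{equation}\label{diff}
|\bar b'-\bar b-\kappa_\theta\chi_t|+\|\chi_t\|_{L^1}\le C|\vartheta'-\vartheta|,\qquad\chi_t=\one_{(-\infty,q'_t]}-\one_{(-\infty,q_t]} .
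\end{equation}

\begin{lemma}\label{iid}
(i) $H(Q_{\vartheta'}|Q_\vartheta)\le C\omega(|\vartheta'-\vartheta|)$.

(ii) Consider a sequence along which $n\to\infty$, $\eps\to0$, $\sqrt\Delta/\eps\to\lambda\in[0,\infty]$, $N\omega(\eps)\to1$, $\vartheta\to(\theta,0)$ and $(\vartheta'-\vartheta)/\eps\to(h,h_0)$. Put $\gamma_t=h^\top\dot q^\theta_t+h_0t$. Under $Q_\vartheta^{\otimes N}$,
\[
\log\frac{dQ_{\vartheta'}^{\otimes N}}{dQ_\vartheta^{\otimes N}}\longrightarrow\mathcal N\big(-V(\gamma)/2,V(\gamma)\big)\quad\text{in law}.
\]
The convergence holds jointly for finitely many sequences $\vartheta'$. The joint limit is Gaussian, with covariances $\frac12(V(\gamma)+V(\tilde\gamma)-V(\gamma-\tilde\gamma))$.
\end{lemma}

\begin{proof}
Fix $k$, and let $p,p'$ be the transition densities from $t_k$ to $t_{k+1}$. For $0<s<\Delta$ put $\bar s=s(\Delta-s)/\Delta$, $w=y-x$ and
\begin{align*}
\mathcal A_sg(x,y)&=(\Delta-s)^{-1/2}\int\psi_s(z-x)|g(z)|\psi_{\Delta-s}(y-z)\,dz\\
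&=(\Delta-s)^{-1/2}\,\psi_\Delta(w)\,(\psi_{\bar s}*|g|)(x+sw/\Delta).
\end{align*}
By Lemma \ref{kernel}, $|p'-p|\le C\int_0^\Delta\mathcal A_s[(\bar b'-\bar b)(t_k+s,\cdot)]ds$. Let $\|\cdot\|_*$ be the norm of $L^2(e^{B|w|}dx\,dy/\phi_\Delta(w))$, where $B$ bounds all the drifts. By \eqref{k1} it dominates the norm of $L^2(dx\,dy/p)$ up to a constant. If $|g|\le1$, then $\|\psi_{\bar s}*|g|\|^2_{L^2}\le\min(\|g\|_{L^1},\|g\|_{L^1}^2\bar s^{-1/2})$. Integrating first in $x$ with $w$ fixed, we get
\begin{equation}\label{slice}
\|\mathcal A_sg\|_*\le C(\Delta-s)^{-1/2}(\Delta/\bar s)^{1/4}\,\omega(\|g\|_{L^1})^{1/2}.
\end{equation}
The prefactor has integral $C\sqrt\Delta$ over $(0,\Delta)$. Also, $\int_0^\Delta\mathcal A_s1\,ds=2\sqrt\Delta\,\psi_\Delta(w)$. With \eqref{diff} this gives
\[
\iint\frac{(p'-p)^2}p\,\rho'_{t_k}(x)\,dx\,dy\le C\Delta\big(\omega(|\vartheta'-\vartheta|)+|\vartheta'-\vartheta|^2\big)\le C\Delta\,\omega(|\vartheta'-\vartheta|).
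\]
The chain rule proves (i).

For (ii) we simplify \eqref{duhamel} in four steps. Each causes an error $o(\sqrt{\Delta\omega(\eps)})$ in $L^2(\rho_{t_k}(x)dx\,dy/p)$, uniformly in $k$. Write $q=q_{t_k}$ and $a_s=q_{t_k+s}-q$.
\begin{enumerate}[label=(\alph*)]
\item Replace $\bar b'-\bar b$ by $\kappa\chi$. The squared error is $O(\Delta\eps^2)$, and $\eps^2=(\eps+\sqrt\Delta)\omega(\eps)$.
\item Replace $p'\partial_zp$ by $\phi_s(z-x)\partial_z\phi_{\Delta-s}(y-z)$. By \eqref{k2} the error is at most $C\sqrt\Delta\int_0^\Delta\mathcal A_s\chi_{t_k+s}\,ds$.
\item Replace $\chi_{t_k+s}$ by $\chi^0(\cdot-a_s)$, where $\chi^0=\one_{(-\infty,q+\eps\gamma_{t_k}]}-\one_{(-\infty,q]}$. The difference has $L^1$-norm $o(\eps)$ by Proposition \ref{basic}(iii), so \eqref{slice} and \eqref{omega} apply.
\item Remove the translation $a_s=O(\Delta^{3/4})$. The $z$-derivative of the kernel in (b) is bounded by $C\bar s^{-1/2}$ times the kernel of $\mathcal A_s$. So the error at time $s$ satisfies \eqref{slice} with the additional factor $\min(1,|a_s|\bar s^{-1/2})\le C\Delta^{1/16}(\Delta/\bar s)^{1/8}$. The result is still integrable in $s$.
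\end{enumerate}
The function $r\mapsto|\phi_r'(a)|$ is the density of the Brownian hitting time of $|a|$. By the strong Markov property,
\[
\int_0^\Delta\phi_s(z-x)\,\partial_z\phi_{\Delta-s}(y-z)\,ds=\sgn(y-z)\,\phi_\Delta(|x-z|+|y-z|).
\]
Thus $p'-p$ may be replaced by $\kappa e$, where $e$ is the integral of this expression over $z$ from $q$ to $q+\eps\gamma_{t_k}$.

Next, \eqref{k1} and Proposition \ref{basic}(ii) give
\[
|\rho_{t_k}(x)\phi_\Delta(w)/p-\rho_{t_k}(q)|\le C\Gamma e^{B|w|},\qquad\Gamma=|x-q|^{1/2}+|w|+\sqrt\Delta .
\]
For $|z-q|\le C\eps$, the kernel in (b) multiplied by $\Gamma^{1/2}$ is at most $o(1)$ times the kernel of $\mathcal A_s$. Hence $\|\Gamma^{1/2}e\|_*^2=o(\Delta\omega(\eps))$, and the weight $\rho_{t_k}(x)/p$ may be replaced by $\rho_{t_k}(q)/\phi_\Delta(w)$. By scaling,
\[
\iint\frac{e^2}{\phi_\Delta(w)}\,dx\,dy=\Delta^{3/2}\,\Psi(\eps\gamma_{t_k}/\sqrt\Delta)=\Delta\,\omega(\eps)\,\Psi_{\sqrt\Delta/\eps}(\gamma_{t_k}).
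\]
For two sequences, $e-\tilde e$ is a translate of the function associated with $\gamma-\tilde\gamma$.

Let $\eta_k=(p'/p)(\bar X_{t_k},\bar X_{t_{k+1}})-1$. These are martingale differences under $Q_\vartheta$. Put $\zeta=\sum_k\eta_k$ and $U=\sum_k\eta_k^2$. Polarisation and Lemma \ref{Psi} show that
\begin{equation}\label{cov}
N\E[\zeta\tilde\zeta]\to\tfrac12\big(V(\gamma)+V(\tilde\gamma)-V(\gamma-\tilde\gamma)\big),\qquad N\E U\to V(\gamma).
\end{equation}

It remains to bound the fourth moments. Let $u_t=(\bar b'-\bar b)(t,\bar X_t)$, and let $\mathcal E$ be the stochastic exponential of $\int u\,dW$. By Girsanov's theorem and the Markov property, $\zeta$ is the conditional mean of $\sum_k\int_{t_k}^{t_{k+1}}\mathcal E_{t_k}^{-1}\mathcal E_tu_t\,dW_t$ given the observations. The suprema of $\mathcal E$ and $\mathcal E^{-1}$ have bounded moments of all orders. By \eqref{diff} and Lemma \ref{kernel}, $\E[\int_s^Tu_t^2dt\,|\,\bar X_s]\le C\eps$. Iterating with the Markov property gives $\|\int_0^Tu_t^2dt\|_{L^4}\le C\eps$. The Burkholder--Davis--Gundy inequalities yield
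\[
\E U^2\le C\,\E\zeta^4\le C\eps^2=o(1/N).
\]
For $N$ independent trajectories we conclude that $\max_{i,k}|\eta^i_k|\to0$ and $\sum_iU^i\to V(\gamma)$ in probability. The log-likelihood ratio is therefore $\sum_i\zeta^i-V(\gamma)/2+o_{\P}(1)$. Lyapunov's theorem and \eqref{cov} complete the proof.
\end{proof}

\begin{lemma}\label{aff}
There is $n_0$ such that, for $n\ge n_0$ and $|v|\le1$,
\[
\Aff(Q_{(\theta,0)},Q_{(\theta,v)})\le e^{-c\,\omega(|v|)} .
\]
Under Assumption \ref{A3}, also $\Aff(Q_{(\theta,0)},Q_{(\theta',0)})\le e^{-c\,\omega(|\theta'-\theta|)}$.
\end{lemma}

\begin{proof}
Otherwise there are pairs $\vartheta\ne\vartheta'$ of the relevant type, with $n\to\infty$, such that $-\log\Aff(Q_\vartheta,Q_{\vartheta'})=o(\omega(\eps))$ for $\eps=|\vartheta'-\vartheta|$. Along a subsequence, $\vartheta$, $\vartheta'$ and $(\vartheta'-\vartheta)/\eps$ converge, and $\sqrt\Delta/\eps$ converges in $[0,\infty]$.

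If $\eps\to0$, take $N=\lceil1/\omega(\eps)\rceil$. The affinity of the $N$-fold products tends to $1$, so the log-likelihood ratio tends to $0$ in probability. This contradicts Lemma \ref{iid}(ii), because $\gamma\ne0$ and hence $V(\gamma)>0$.

If $\eps$ has a positive limit, we use that $\|Q_\vartheta-Q_{\vartheta'}\|_{\TV}\to0$. By continuity of $F$, the two distinct limiting parameters then have the same marginals at all times. This is impossible for a nonzero velocity, and in the second case it is excluded by Assumption \ref{A3}.
\end{proof}

\subsection{Proof of Theorem \ref{chaos}}

Along dyadic grids, entropy and total variation increase to their values on path space. It therefore suffices to prove (i) and (ii) for finite $n$. Write $H_N=H(\P^{N,M}_\theta|\P^{N,\infty}_\theta)$.

\medskip\noindent\textit{Proof of (i).}
By \eqref{subadd} and Pinsker's inequality, we only need to show
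\begin{equation}\label{goal}
H_M\le C\min(\sqrt M,\Delta^{-1/2}).
\end{equation}
For bounded $M$ this follows from Girsanov's theorem, so let $M$ be large. Girsanov's theorem and Lemma \ref{strip} give $H_M\le C\sqrt M$, which is enough when $\Delta\le1/M$.

Let $\Delta>1/M$. By the chain rule, $H_M$ is the sum of the expected entropies of the $n$ transitions. Fix one transition and move the time origin to its left endpoint. We apply Proposition \ref{onestep} conditionally on the initial configuration, with $\delta=M^{-1/4}$ and
\[
S_i=\begin{cases}J_i&\text{if }\ell_s\ge M^{-1/2},\ |J_i|\le\ell_s\text{ and }|J_i|R_i\le\delta,\\ \emptyset&\text{otherwise.}\end{cases}
\]
We then average over the initial configuration, which restores exchangeability. We claim that
\begin{equation}\label{claim}
\E\Big[u_i^2\one_{\{X^i_s\notin S_i\}}+\delta^2u_i^2+\ell_s^{-2}|S_i|^2R_i^2\one_{\{X^i_s\in I_s\}}\Big]\le\frac{C\Delta^{1/4}}{M\ell_s^{3/2}} .
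\end{equation}
Since $\ell_s\le\sqrt\Delta\le\sqrt T$, terms of order $1/M$ or $1/(M\ell_s)$ satisfy this bound. Lemma \ref{strip} gives $\delta^2\E u_i^2\le C/M$. If $\ell_s<M^{-1/2}$, the third term vanishes and $\E u_i^2\le CM^{-1/2}\le C/(M\ell_s)$.

Now let $\ell_s\ge M^{-1/2}$. On $\{X^i_s\in I_s\}$ we have $|X^i_0+W^i_s-q_s|\le C\sqrt s$, where $W^i_s$ is the Brownian increment since the start of the step. On this event $R_i\le C\exp(C|W^i_s|/\sqrt s)$, and $X^i_0$ lies in an interval of length $C\sqrt\Delta$ determined by $W^i_s$. The variables $W^i_s$ and $X^i_0$ are independent, and $\sqrt\Delta>M^{-1/2}$. So Lemma \ref{strip} gives
\[
\E\big[R_i^8\one_{\{X^i_s\in I_s\}}\big]\le C\sqrt\Delta .
\]
By exchangeability and the same lemma,
\[
\E\big[A_s^4\one_{\{X^i_s\in I_s\}}\big]=\E\big[A_s^4\,\mu^M_s(I_s)\big]\le CM^{-2}\ell_s .
\]
As $|S_i|\le A_s$ and $R_i\ge1$, the Cauchy--Schwarz inequality bounds the third term in \eqref{claim} by $C\ell_s^{-2}M^{-1}\ell_s^{1/2}\Delta^{1/4}$, as required. For the first term, \eqref{ui} and \eqref{far} give
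\begin{align*}
\E\big[u_i^2\one_{\{X^i_s\notin S_i\}}\big]
&\le\frac CM+C\,\P(X^i_s\in J_i,\ |J_i|>\ell_s)+C\,\P(X^i_s\in I_s,\ A_sR_i>\delta)\\
&\le\frac C{M\ell_s}+C\delta^{-4}\big(\E A_s^8\big)^{1/2}\big(\E\big[R_i^8\one_{\{X^i_s\in I_s\}}\big]\big)^{1/2}\le\frac C{M\ell_s}.
\end{align*}
This proves \eqref{claim}. Since $\int_0^\Delta\ell_s^{-3/2}ds\le C\Delta^{1/4}$, each transition contributes at most $C\sqrt\Delta$. There are $T/\Delta$ transitions, and \eqref{goal} follows.

\medskip\noindent\textit{Proof of (ii).}
Put $x=N/N_*$. By enlarging $C$ we may assume that $x$ is large. Since $x\le\Delta^{-1/2}$, we then have $n\ge n_0$. Write $P=\P^{N,M}_\theta$ and $\bar P=\P^{N,\infty}_\theta$. We compare the reactions of these two laws to the map $\mathcal S_v$ which adds $vt$ to every trajectory.

Adding $vt$ to all $M$ particles preserves their ranks. The shifted system therefore has drifts within $C|v|$ of the original ones, and Girsanov's theorem gives
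\begin{equation}\label{shift}
\|P\circ\mathcal S_v^{-1}-P\|_{\TV}\le C|v|\sqrt M .
\end{equation}
Let $K\ge2$ be an integer, let $0<a\le1/K$ and put $v=aM^{-1/2}$. Let $\bar p$ be the Lebesgue density of $\bar P$, and define
\[
E=\big\{\bar p>\bar p\circ\mathcal S_{jv}\ \text{ for all integers $j$ with }0<|j|<K\big\}.
\]
The sets $\mathcal S_{jv}^{-1}E$, $0\le j<K$, are disjoint, so one of them has $P$-measure at most $1/K$. By \eqref{shift},
\[
P(E)\le1/K+CKa .
\]
On the other hand, Lemma \ref{aff} and \eqref{omega} give
\[
\bar P(E^c)\le\sum_{0<|j|<K}\int\sqrt{\bar p\cdot(\bar p\circ\mathcal S_{jv})}\le2\sum_{j=1}^{K-1}e^{-cja^2x}\le\frac C{a^2x}.
\]
The choice $a=x^{-2/5}$, $K=\lceil x^{1/5}\rceil$ yields $\bar P(E)-P(E)\ge1-Cx^{-1/5}$. The choice $K=2$, with $a$ a small constant, yields $P(E^c)\ge1/4$ and $\bar P(E^c)\le2e^{-cx}$. The entropy bound then follows from \eqref{event}.

\medskip\noindent\textit{Proof of (iii).}
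By (i) and \eqref{subadd} it suffices to show $H_1\ge cM^{-1/2}$. Part (ii) with $N=M$, Girsanov's theorem and \eqref{ui} give $c\sqrt M-C\le H_M\le CM\int_0^T\E D_t\,dt+C$. Hence $\int_0^T\E D_t\,dt\ge cM^{-1/2}$ for large $M$.

Let $a=KM^{-1/2}$ with $K\ge1$, and put $\Upsilon_t=\sgn(X^1_t-q_t)\one_{\{|X^1_t-q_t|\le a\}}$. By \eqref{ui} and Lemma \ref{strip}, $\E\Upsilon_t^2\le Ca$ and
\[
|\E[u_1\Upsilon_t]|\ge|\kappa|\,\E D_t-\frac C{K\sqrt M}-C\sqrt{a/M}.
\]
We fix $K$ large and then take $M$ large, so that $\int_0^T|\E[u_1\Upsilon_t]|dt\ge cM^{-1/2}$. In its own filtration $(\mathcal F^1_t)$, the process $X^1$ has drift $\bar b(t,X^1_t)+\E[u_1|\mathcal F^1_t]$. Therefore
\[
H_1=\frac12\int_0^T\E\big[\E[u_1|\mathcal F^1_t]^2\big]dt\ge\frac ca\int_0^T\big(\E[u_1\Upsilon_t]\big)^2dt\ge cM^{-1/2}.
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{minimax}}

\textit{Lower bound.}
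If two parameters have laws within total variation $1/2$, the minimax risk is at least a constant times their distance. Since $|\beta_\theta-\beta_{\theta'}|\le C|\theta-\theta'|$, Girsanov's theorem for the whole system gives $H(\P^{N,M}_{\theta'}|\P^{N,M}_\theta)\le CM|\theta'-\theta|^2$. The risk is therefore at least $cM^{-1/2}$.

By Theorem \ref{chaos}(i) there is $c_0\in(0,1)$ such that $N/N_*\le c_0$ implies $\|\P^{N,M}_\theta-\P^{N,\infty}_\theta\|_{\TV}\le1/8$ for all $\theta$. By Lemma \ref{iid}(i) and \eqref{omega},
\begin{equation}\label{tv}
\|\P^{N,\infty}_{\theta'}-\P^{N,\infty}_{\theta''}\|_{\TV}\le C\sqrt a\qquad\text{if }|\theta'-\theta''|\le a\eps_N,\quad a\le1 .
\end{equation}
So the risk is at least $c\eps_N$ when $N/N_*\le c_0$. When $N/N_*>c_0$, \eqref{omega} gives $\eps_N\le M^{-1/2}/c_0$, and the first bound suffices.

\medskip\noindent\textit{Upper bound.}
Fix $\theta$ and write $\eps=\eps_N$ and $\Lambda(\theta')=N\omega(|\theta'-\theta|)$. We first show, by the method of \cite[Section I.5]{IH}, that
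\begin{equation}\label{expo}
\E^{N,\infty}_\theta\exp\big(c\Lambda(\widetilde\theta)\big)\le C .
\end{equation}
In the proof of \eqref{expo}, expectations refer to $\P^{N,\infty}_\theta$. Let $\mathcal Z(\theta')=L(\theta')/L(\theta)$, let $\Theta_j=\{\theta'\in\Theta:j\le\Lambda(\theta')<j+1\}$ for $j\ge0$, and put
\[
\mathcal I=\eps^{-d}\int_\Theta\mathcal Z,\qquad\mathcal I_j=\eps^{-d}\int_{\Theta_j}\mathcal Z .
\]
By convexity of $\Theta$, the points of $\Theta$ within distance $a\eps$ of $\theta$ have volume at least $2c(a\eps)^d$ for $a\le1$. On this set $\E|\mathcal Z-1|\le C\sqrt a$ by \eqref{tv}. Markov's inequality gives $\P(\mathcal I<ca^d)\le C\sqrt a$, and thus $\E\mathcal I^{-1/(4d)}\le C$.

By \eqref{omega}, $\Theta_j$ lies within distance $(j+1)\eps$ of $\theta$. Split it into at most $C((j+1)/a)^d$ cells of diameter at most $a\eps$. On each cell, compare $\mathcal Z$ with its value at one point of the cell. At that point $\E\mathcal Z^{1/2}\le e^{-c_1j}$ by Lemma \ref{aff}. Together with \eqref{tv} this gives
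\[
\E\mathcal I_j^{1/2}\le C\Big(\frac{j+1}a\Big)^de^{-c_1j}+C\big((j+1)^d\sqrt a\big)^{1/2}.
\]
For $a=e^{-c_1j/(2d)}$ the right side is at most $Ce^{-cj}$. Since $\mathcal I_j\le\mathcal I$, the Cauchy--Schwarz inequality yields
\[
\E[\mathcal I_j/\mathcal I]\le\E\big[(\mathcal I_j/\mathcal I)^{1/(8d)}\big]\le Ce^{-c_2j}.
\]
The function $e^{c\Lambda}$ is convex, so $e^{c\Lambda(\widetilde\theta)}\le\sum_je^{c(j+1)}\mathcal I_j/\mathcal I$. This proves \eqref{expo} with $c=c_2/2$.

We now pass to the finite population. By \eqref{DV}, \eqref{expo} and Theorem \ref{chaos}(i),
\[
\E^{N,M}_\theta\Lambda(\widetilde\theta)\le C(1+N/N_*)=CN\big(\omega(\eps)+\omega(M^{-1/2})\big).
\]
Jensen's inequality and \eqref{omega} give $\omega(\E^{N,M}_\theta|\widetilde\theta-\theta|)\le\omega(C(\eps+M^{-1/2}))$, which is the upper bound. \qed

\subsection{Proof of Theorem \ref{limit}}

With $\lambda_n=\sqrt\Delta/\eps_N$ we have $N\sqrt\Delta=\lambda_n(1+\lambda_n)$, so $\lambda_n\to\lambda$. For $M=\infty$ the theorem is Lemma \ref{iid}(ii).

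For finite $M$, let $L_h^M$ and $L_h$ be the densities of $\P^{N,M}_{\theta+\eps_Nh}$ and $\P^{N,\infty}_{\theta+\eps_Nh}$. The bound in Theorem \ref{chaos}(i) is uniform in the parameter. Hence $(L^M_h-L_h)/L_0\to0$ in $L^1(\P^{N,\infty}_\theta)$ for every $h$, including $h=0$. Since $\log(L_h/L_0)$ is tight, it follows that $\log(L^M_h/L^M_0)-\log(L_h/L_0)\to0$ in probability. Finally, $\|\P^{N,M}_\theta-\P^{N,\infty}_\theta\|_{\TV}\to0$, so the limit law is the same under both measures. \qed

\end{document}
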